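# A reverse minimax inequality and the three critical points theorem with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** To a real function $h$ we attach levels $\inf h=c_0(h)\le c_1(h)\le\dots$, defined through the homology of its sublevel sets. We prove that, for every continuous function on the product of a compact space and an $n$-dimensional compact convex set, the inequality $\sup\inf\le\inf\sup$ is reversed once the inner infimum is replaced by $c_n$ and the inner supremum by its mirror image. In the quasi-concave case, the whole minimax gap is therefore spanned by at most $n$ homology classes, all belonging to a single value of the parameter. The result is sharp. Its non-compact form extends Ricceri's three critical points theorem, with its open set of parameters, to parameter sets of any dimension. A sample consequence follows.

Let $X$ be a reflexive real Banach space and $J:X\to\mathbf R$ a $C^1$ functional such that $J-y$ is bounded below and satisfies the Palais–Smale condition for all $y\in X^*$. Then $J$ is non-convex if and only if the equation $J'(x)=y$ has at least three solutions for every $y$ in some non-empty open subset of $X^*$.

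## 1. Introduction

This paper concerns what can be deduced about a function $f:X\times\Lambda\to\mathbf R$ from the inequality
$$\sup_{\Lambda}\inf_{X}f<\inf_{X}\sup_{\Lambda}f\ .\tag{1}$$
We write $f_\lambda=f(\cdot,\lambda)$. For one real parameter there are two basic answers, due to Saint Raymond [20] and Ricceri [13] respectively.

**THEOREM A.** – *Suppose that (1) holds, with $X$ a compact metric space, $\Lambda$ a compact interval, and $f$ lower semicontinuous in $X$, continuous and concave in $\Lambda$. Then $f_\lambda$ has a non-global local minimum for all $\lambda$ in some open interval.*

**THEOREM B.** – *Suppose that (1) holds, with $X$ a separable reflexive Banach space, $\Lambda$ an interval, and $f$ continuous, as well as concave in $\Lambda$. Suppose that each $f_\lambda$ is $C^1$, coercive, sequentially weakly lower semicontinuous and satisfies the Palais–Smale condition. Then, for all $\lambda$ in some open interval, $f_\lambda$ has three critical points in a fixed bounded set.*

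For several parameters, the known answer was developed by Ricceri and Mosconi in [14], [10], [15], and was given the following form in [16].

**THEOREM C.** – *Suppose that (1) holds, with $\Lambda$ a convex set in a topological vector space, and $f$ lower semicontinuous and inf-compact in $X$, continuous and quasi-concave in $\Lambda$. Then some $f_{\lambda^*}$ has two global minima.*

Theorem C provides one parameter. In its applications one can often place that parameter in any given dense convex set ([18], [19]), but the theorem does not provide an open set. Moreover, Ricceri observed in [15] that Theorem A, on which Theorem B rests, is false for two parameters: take $f(x,\lambda)=\langle x,\lambda\rangle$, with $X$ the unit circle and $\Lambda$ the unit disc. Finally, none of the three statements takes account of the size of the gap in (1).

We show what replaces Theorem A in every dimension, in a form which accounts for the entire gap. We then deduce that Theorem B does hold for any number of parameters.

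Some definitions are needed. The symbol $\tilde H_k$ denotes reduced singular homology over a fixed field. If $h$ is a real function on a topological space, we put $h^a=\{x:h(x)<a\}$. We set $c_0(h)=\inf h$ and, for $k\ge0$,
$$c_{k+1}(h)=\inf\{b\in\mathbf R:\ \tilde H_k(h^a)\to\tilde H_k(h^b)\text{ is zero for some }a\in\,]c_k(h),b]\}\ .$$
Here the maps are induced by inclusion and $\inf\emptyset=+\infty$. Roughly, $c_1$ is the level at which the global minima become connected, $c_2$ is the level at which the loops present at level $c_1$ are filled, and so on. For a quadratic form restricted to the sphere $S^n$, the numbers $c_0,\dots,c_n$ are its eigenvalues. We also put $c^k(h)=-c_k(-h)$. If $h$ is quasi-concave on a convex set, then $c^k(h)=\sup h$ for all $k$.

The $k$-th *barrier* of $h$ is
$$\beta_k(h)=\inf\{t\ge0:\ \tilde H_k(h^a)\to\tilde H_k(h^{a+t})\text{ is zero for all }a>\inf h\}\ .$$
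In the language of persistent homology [12], it is the length of the longest bar in degree $k$.

Our main result is Theorem 3.1. Of the six statements below, the first is its compact case and the others are consequences of it or of its proof. All of them are proved in Section 3.

**THEOREM 1.1.** – *Let $X$ be a compact topological space, $\Lambda$ a compact convex set of finite dimension $n$, and $f:X\times\Lambda\to\mathbf R$ any continuous function.*

*Then there exist $x^*\in X$ and $\lambda^*\in\Lambda$ such that*
$$c^n(f(x^*,\cdot))\le c_n(f_{\lambda^*})\ ,\tag{2}$$
*and consequently*
$$\inf_X\sup_\Lambda f-\sup_\Lambda\inf_X f\le\sum_{k=0}^{n-1}\big(\beta_k(f_{\lambda^*})+\beta_k(-f(x^*,\cdot))\big)\ .\tag{3}$$

Both inequalities are sharp for every $n$, even when $f$ is affine in $\Lambda$ (Remark 3.1).

**THEOREM 1.2.** – *In the setting of Theorem 1.1, assume that $f$ is quasi-concave in $\Lambda$ and satisfies (1).*

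*Then there exist $\lambda^*\in\Lambda$ and numbers*
$$\inf_X f_{\lambda^*}=r_0\le r_1\le\dots\le r_n=\inf_X\sup_\Lambda f$$
*with the following property. For each $k<n$ and each compact interval $D\subset\,]r_k,r_{k+1}[$, there is a neighbourhood $A$ of $\lambda^*$ in $\Lambda$ such that $\tilde H_k(f_\lambda^s)\ne0$ for all $\lambda\in A$, $s\in D$.*

**THEOREM 1.3.** – *Let $X,E$ be real Banach spaces and $\Lambda\subseteq E$ a convex set with non-empty interior. Let $f:X\times\Lambda\to\mathbf R$ be upper semicontinuous and concave in $\Lambda$, and let each $f_\lambda$ be $C^1$, bounded below and satisfy the Palais–Smale condition. Assume (1) and one of the following conditions:*

*(i) $E$ is finite-dimensional and $\Lambda$ is bounded;*

*(ii) $X$ is reflexive and each $f_\lambda$ is sequentially weakly lower semicontinuous.*

*Then, for each $r<\inf_X\sup_\Lambda f$ and each $\epsilon>0$, there exist a non-empty open set $A\subseteq\Lambda$ and $\rho>0$ such that, for every $\lambda\in A$, the functional $f_\lambda$ has three distinct critical points $x_1,x_2,x_3$ satisfying*
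$$\|x_i\|<\rho,\qquad f_\lambda(x_1)=\inf_Xf_\lambda,\qquad f_\lambda(x_2)<\inf_Xf_\lambda+\epsilon,\qquad f_\lambda(x_3)>r\ .\tag{4}$$

**THEOREM 1.4.** – *Let $X,E$ be real Banach spaces and $I:X\to\mathbf R$, $\Phi:X\to E$ two $C^1$ maps. Assume that $I-\lambda\circ\Phi$ is bounded below and satisfies the Palais–Smale condition for all $\lambda\in E^*$.*

*Then at least one of the following is true:*

*(a) the closure of $\{(\Phi(x),t):x\in X,\ t\ge I(x)\}$ is convex;*

*(b) $I-\lambda\circ\Phi$ has at least three critical points for every $\lambda$ in some non-empty open subset of $E^*$.*

*In particular, (b) holds if the closure of $\Phi(X)$ is not convex.*

**THEOREM 1.5.** – *Let $X$ be a reflexive real Banach space and $J:X\to\mathbf R$ a $C^1$ functional such that $J-y$ is bounded below and satisfies the Palais–Smale condition for all $y\in X^*$.*

*Then $J$ is non-convex if and only if the equation $J'(x)=y$ has at least three solutions for every $y$ in some non-empty open subset of $X^*$.*

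**THEOREM 1.6.** – *Let $K_1,\dots,K_N$ be compact convex sets of finite dimensions $n_1,\dots,n_N$, and let $u_1,\dots,u_N$ be any continuous real functions on $K=K_1\times\dots\times K_N$.*

*Then there exists $z^*\in K$ such that*
$$u_i(z^*)\le c_{n_i}(u_i(\cdot,z^*_{-i}))\qquad(i=1,\dots,N),$$
*where $z^*_{-i}$ denotes the coordinates of $z^*$ other than the $i$-th.*

Thus every continuous game of this kind, with costs $u_i$, has a pure profile at which each player's regret is at most the sum of the barriers of that player's cost at that same profile.

Let us indicate the closest earlier work. Saddle points and equilibria are classically obtained when the sets of optimal responses are contractible or acyclic (Eilenberg–Montgomery [7], Debreu [6]; see also [2] and, for an interval, [17]). The use of chain maps and of the Hopf trace formula comes from that tradition. Estimates in which a uniform error is paid once for each dimension occur in the approximate nerve theorem [8] and in Viterbo's inverse reduction inequality [21]. Defining a new level by filling an object found near the previous one goes back at least to Bahri–Berestycki [1]. The stability of homology classes under perturbation is the basic principle of persistence [12].

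The new point here is that no topological assumption is made on the sublevel sets and all the levels are computed at one parameter. This is achieved by the choice made in the proof of Lemma 3.2. Our method does need continuity in $X$, so it does not cover the semicontinuous cases of Theorems A and C.

## 2. Notations

All spaces on which functions are defined are non-empty. The definitions give $c_k(h)\le c_{k+1}(h)$ and
$$c_k(h)<a\le b<c_{k+1}(h)\ \Longrightarrow\ \tilde H_k(h^a)\to\tilde H_k(h^b)\text{ is not zero}.\tag{5}$$
If $h$ is bounded below, they also give
$$c_{k+1}(h)\le c_k(h)+\beta_k(h)\ .\tag{6}$$

Let $X,Z$ be topological spaces. We call $f:X\times Z\to\mathbf R$ *regular* if each $f_z$ is continuous and, whenever $z_0\in Z$ and $a<b$, there is a neighbourhood $U$ of $z_0$ such that
$$f_z^a\subseteq f_w^b\quad\text{for all }z,w\in U.$$
A regular function is jointly continuous. Indeed, if $|f_{z_0}-v|<\epsilon$ on a set $V\subseteq X$, then $|f_z-v|\le2\epsilon$ on $V$ for all $z$ near $z_0$. Conversely, if $X$ is compact, every continuous function on $X\times Z$ is regular, since $f_z\to f_{z_0}$ uniformly as $z\to z_0$.

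We write $S(X)$ for the singular chain complex of $X$, and $C(T)$ for the oriented chain complex of a finite simplicial complex $T$. Simplices are closed and lie in a Euclidean space. The support $|\gamma|$ of a singular chain is the union of the images of the simplices occurring in it. *All chain maps are understood to preserve the augmentation.*

If $X$ is a real Banach space, $\mathcal P$ denotes the family of all $C^1$ functionals on $X$ which are bounded below and satisfy the Palais–Smale condition. We use the following known facts about $h\in\mathcal P$.

(P1) The set of critical values of $h$ is closed. Every minimizing sequence has a convergent subsequence, by Ekeland's principle. Every set $h^a$ is bounded [4].

(P2) If $h$ has no critical value in $]a,b]$ and at most finitely many critical points at level $a$, then $\{h\le a\}$ is a strong deformation retract of $\{h\le b\}$ ([5], Chapter I, Section 3).

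## 3. Results and proofs

**THEOREM 3.1.** – *Let $X$ be a topological space, $\Lambda$ a compact convex set of finite dimension $n$, and $f:X\times\Lambda\to\mathbf R$ a regular function.*

*Then there exists $\lambda^*\in\Lambda$ such that*
$$\inf_{x\in X}c^n(f(x,\cdot))\le c_n(f_{\lambda^*})\ .$$
*In particular, if $f$ is quasi-concave in $\Lambda$, then $\inf_X\sup_\Lambda f\le c_n(f_{\lambda^*})$.*

The proof rests on three lemmas.

**LEMMA 3.1.** – *Let $f:X\times Z\to\mathbf R$ be regular, and let $z\in Z$, $t\in\mathbf R$ satisfy $c_n(f_z)<t$. Then there exist an open neighbourhood $U$ of $z$, numbers $t_k$ and sets $A_k,B_k\subseteq X$, for $0\le k\le n$, such that:*

*(a) $B_0\neq\emptyset$, and $B_k\subseteq f_w^{t_k}\subseteq A_k\subseteq f_w^t$ for all $w\in U$ and all $k$;*

*(b) for $k<n$, one has $A_k\subseteq B_{k+1}$ and the map $\tilde H_k(A_k)\to\tilde H_k(B_{k+1})$ is zero;*

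*(c) $c_n(f_w)<t$ for all $w\in U$.*

*In particular, the function $z\mapsto c_n(f_z)$ is upper semicontinuous.*

PROOF. Put $h=f_z$ and choose $a_n\in\,]c_n(h),t[$. Once $a_{k+1}>c_{k+1}(h)$ is chosen, the definition of $c_{k+1}$ provides numbers
$$c_k(h)<a_k\le b_{k+1}<a_{k+1}$$
for which $\tilde H_k(h^{a_k})\to\tilde H_k(h^{b_{k+1}})$ is zero. At the end, choose $b_0\in\,]c_0(h),a_0[$. Put $A_k=h^{a_k}$ and $B_k=h^{b_k}$. Then (b) holds and $B_0\ne\emptyset$.

Fix $b_k<s_k<t_k<a_k$. By regularity, there is an open neighbourhood $U$ of $z$ such that
$$B_k\subseteq f_w^{s_k}\subseteq f_w^{t_k}\subseteq A_k\subseteq f_w^t$$
for all $w\in U$ and all $k$. This gives (a).

For $w\in U$ we have $c_0(f_w)\le s_0$. Suppose that $c_k(f_w)\le s_k$, with $k<n$. Then $t_k>c_k(f_w)$, and the inclusion $f_w^{t_k}\subseteq f_w^{s_{k+1}}$ factors through $A_k\subseteq B_{k+1}$. So $c_{k+1}(f_w)\le s_{k+1}$. By induction, $c_n(f_w)\le s_n<t$. △

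**LEMMA 3.2.** – *Let $Z$ be the polyhedron of a finite simplicial complex $Q$ of dimension at most $n$. Let $f:X\times Z\to\mathbf R$ be regular and $g:Z\to\mathbf R$ continuous, with $c_n(f_z)<g(z)$ for all $z\in Z$.*

*Then there is $\delta>0$ such that every subdivision $T$ of $Q$ of mesh less than $\delta$ admits a chain map $\varphi:C(T)\to S(X)$ satisfying*
$$f(x,w)<g(w)\quad\text{whenever }\sigma\in T,\ x\in|\varphi(\sigma)|,\ w\in Z,\ \operatorname{dist}(w,\sigma)<\delta\ .\tag{7}$$

PROOF. Apply Lemma 3.1 at each $z$, with some $t\in\,]c_n(f_z),g(z)[$, and shrink $U$ so that $t<g$ on $U$. Finitely many of these sets, say $U^j$, cover $Z$. Denote the corresponding data by $t^j,t^j_k,A^j_k,B^j_k$. Choose $\delta>0$ so that every subset of $Z$ of diameter at most $3\delta$ lies in some $U^j$.

Let $T$ have mesh less than $\delta$. For a $k$-simplex $\sigma\in T$, consider the indices $j$ with $\sigma\subseteq U^j$, and let $j(\sigma)$ be one of them for which $t_k^j$ is *smallest*. We claim that
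$$B_k^{j(\sigma)}\subseteq A_k^i\quad\text{whenever }\sigma\subseteq U^i.\tag{8}$$
Indeed, for any $w\in\sigma$, Lemma 3.1(a) gives
$$B_k^{j(\sigma)}\subseteq\{f_w<t_k^{j(\sigma)}\}\subseteq\{f_w<t_k^i\}\subseteq A_k^i\ .$$

We construct $\varphi$ by induction on the dimension, so that $|\varphi(\sigma)|\subseteq B_k^{j(\sigma)}$ for every $k$-simplex $\sigma$. For a vertex $\sigma$, let $\varphi(\sigma)$ be any point of $B_0^{j(\sigma)}$. Now let $\sigma$ have dimension $k+1\le n$, and put $j=j(\sigma)$. All the faces of $\sigma$ lie in $U^j$. So, by (8), $\varphi(\partial\sigma)$ is a reduced $k$-cycle in $A_k^j$. By Lemma 3.1(b), it bounds a chain in $B^j_{k+1}$, which we take as $\varphi(\sigma)$.

Finally, the $\delta$-neighbourhood in $Z$ of a $k$-simplex $\sigma$ lies in some $U^i$. For $w$ in this neighbourhood, (8) gives $|\varphi(\sigma)|\subseteq A^i_k\subseteq\{f_w<t^i\}$. Since $t^i<g(w)$, this proves (7). △

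The third lemma is a form of the Lefschetz fixed point theorem.

**LEMMA 3.3.** – *Let $T$ be a triangulation of a convex polytope $P$, and $\theta:C(T)\to S(P)$ a chain map. Then there exist $\sigma\in T$ and $z\in|\theta(\sigma)|$ such that $\sigma\cup\{z\}$ is contained in a simplex of $T$.*

PROOF. For $z\in P$, let $v(z)$ be a vertex of $T$ at which the barycentric coordinate of $z$ is largest, hence at least $1/(1+\dim P)$. By uniform continuity of these coordinates, there is $\eta>0$ such that $v(z')$ is a vertex of the smallest simplex containing $z$ whenever $|z-z'|<\eta$.

To a singular simplex of diameter less than $\eta$, with vertices $z_0,\dots,z_k$, we can therefore assign the oriented simplex $[v(z_0),\dots,v(z_k)]$, taken to be zero if two vertices coincide. This defines a chain map on the subcomplex of $S(P)$ generated by such small simplices. Barycentric subdivision gives a chain map from $S(P)$ into that subcomplex which does not enlarge supports ([9], proof of Proposition 2.21). The composition is a chain map $\pi:S(P)\to C(T)$ such that every simplex occurring in $\pi(\gamma)$ is a face of a simplex which meets $|\gamma|$.

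Since $P$ is acyclic and $\pi\theta$ preserves the augmentation, the Lefschetz number of $\pi\theta$ is $1$. By the Hopf trace formula, some $\sigma$ occurs in $\pi\theta(\sigma)$. The conclusion follows. △

*Proof of Theorem 3.1.* The first assertion is invariant under homeomorphisms of $\Lambda$, and it implies the second. So we may suppose that $\Lambda$ is an $n$-simplex. By Lemma 3.1, the function $\lambda\mapsto c_n(f_\lambda)$ attains its maximum, possibly infinite, at some $\lambda^*$. If the assertion is false, there is $r\in\mathbf R$ such that
$$c_n(f_\lambda)<r<c^n(f(x,\cdot))\quad\text{for all }\lambda\in\Lambda,\ x\in X.$$
Lemma 3.2, with $g=r$, gives $\delta>0$, a triangulation $T$ of $\Lambda$ of mesh less than $\delta$, and a chain map $\varphi:C(T)\to S(X)$ satisfying (7).

Only finitely many singular simplices occur in the chains $\varphi(\sigma)$. Together with their faces, they are the cells of a finite $\Delta$-complex $D$ of dimension at most $n$ ([9], Section 2.1). The chain complex $C(D)$ is a subcomplex of $S(X)$ containing the range of $\varphi$. The underlying space $Z$ of $D$ carries a continuous map $q:Z\to X$, given on each cell by the corresponding singular simplex. The second barycentric subdivision of $D$ is a simplicial complex $Q$.

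The function $(\lambda,z)\mapsto-f(q(z),\lambda)$ is continuous on $\Lambda\times Z$, and hence regular. Moreover, $c_n(-f(q(z),\cdot))<-r$ for all $z\in Z$. A second application of Lemma 3.2 gives a subdivision $T'$ of $Q$ and a chain map $\psi:C(T')\to S(\Lambda)$ such that
$$f(q(z),\lambda)>r\quad\text{whenever }\tau\in T',\ z\in\tau,\ \lambda\in|\psi(\tau)|\ .\tag{9}$$

Let $\mathrm{sd}:C(D)\to C(T')$ be the subdivision map, and put $\theta=\psi\circ\mathrm{sd}\circ\varphi$. By Lemma 3.3, there are $\sigma\in T$ and $\lambda\in|\theta(\sigma)|$ with $\operatorname{dist}(\lambda,\sigma)<\delta$. Then $\lambda\in|\psi(\tau)|$ for some $\tau$ occurring in $\mathrm{sd}(\varphi(\sigma))$. Take $z\in\tau$. Since $q(z)\in|\varphi(\sigma)|$, (7) gives $f(q(z),\lambda)<r$. This contradicts (9). △

*Proof of Theorem 1.1.* Since $X$ and $\Lambda$ are compact, both $f$ and $(\lambda,x)\mapsto-f(x,\lambda)$ are regular. By Lemma 3.1, the function $x\mapsto c^n(f(x,\cdot))$ is lower semicontinuous, so it attains its minimum at some $x^*$. Theorem 3.1 now gives (2). By (2) and (6),
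$$\sup_\Lambda f(x^*,\cdot)-\sum_{k<n}\beta_k(-f(x^*,\cdot))\le\inf_Xf_{\lambda^*}+\sum_{k<n}\beta_k(f_{\lambda^*})\ ,$$
and (3) follows. △

*Proof of Theorem 1.2.* Take $\lambda^*$ from Theorem 3.1. Put $h=f_{\lambda^*}$ and $r_k=\min\{c_k(h),\inf_X\sup_\Lambda f\}$. Then $r_0$ and $r_n$ have the stated values. Given $D\subset\,]r_k,r_{k+1}[$, choose $a,b$ with
$$c_k(h)<a<\min D\le\max D<b<c_{k+1}(h)\ .$$
By regularity, $h^a\subseteq f_\lambda^s\subseteq h^b$ for all $s\in D$ and all $\lambda$ near $\lambda^*$. Hence the non-zero map in (5) factors through $\tilde H_k(f_\lambda^s)$. △

**REMARK 3.1.** – The following example shows that Theorem 1.1 is sharp. Let $X$ be the standard $n$-simplex in $\mathbf R^{n+1}$, and put
$$I(x)=\sum_{i\neq j}\min\{x_i,x_j\},\qquad f(x,\lambda)=I(x)+\langle\lambda,x\rangle,\qquad\Lambda=\Big\{\lambda:\sum_i\lambda_i=0,\ |\lambda|\le L\Big\},$$
where the first sum is over ordered pairs and $L>0$ is a Lipschitz constant of $I$. For a non-empty set $S$ of indices, let $b_S$ be the barycentre of the corresponding face. The function $f_\lambda$ is affine on each simplex of the barycentric subdivision, and
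$$f_\lambda(b_S)=|S|-1+\frac1{|S|}\sum_{i\in S}\lambda_i\ .$$
Thus $\inf_Xf_\lambda=\min_i\lambda_i$, and $\sup_\Lambda\inf_Xf=0$. If $b$ is the barycentre of $X$, then $\sup_\Lambda f(x,\cdot)=I(x)+L|x-b|$. So $\inf_X\sup_\Lambda f=I(b)=n$.

Fix $\lambda$ and an index $v$ minimizing $\lambda_v$. Barycentric coordinates in the subdivision represent each $x\in X$, continuously in $x$, as $\int_0^1b_{S(s)}\,ds$, where $S(\cdot)$ is a non-decreasing step function. In this representation, $f_\lambda(x)=\int_0^1f_\lambda(b_{S(s)})\,ds$. As $t$ runs from $0$ to $1$, replace $S(s)$ by $S(s)\cup\{v\}$ for $s>1-t$. Then, as $t$ runs again from $0$ to $1$, replace $S(s)\cup\{v\}$ by $\{v\}$ for $s<t$.

This contracts $X$ to a point, and along the path of $x$ the function $f_\lambda$ never exceeds $f_\lambda(x)+1$. Hence $\beta_k(f_\lambda)\le1$ and $c_k(f_\lambda)\le k+\min_i\lambda_i$ for all $k$. Theorem 3.1 then forces $\lambda^*=0$, with $c_k(f_0)=k$ for $k\le n$ and $\beta_k(f_0)=1$ for $k<n$. So equality holds in (2) and (3), every degree contributes, and $c_n$ cannot be replaced by $c_{n-1}$.

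**REMARK 3.2.** – In the example of the circle and the disc, Theorem 1.2 holds with $\lambda^*=0$, $r_0=r_1=0$ and $r_2=1$. The gap is carried entirely by homology of degree one, whereas local minima are detected in degree zero.

We turn to critical points.

**LEMMA 3.4.** – *Let $h\in\mathcal P$ and $k\geq 0$.*

*(a) If $a\le b$ and $\tilde H_k(h^a)\to\tilde H_k(h^b)$ is not bijective, then $h$ has a critical value in $[a,b]$.*

*(b) If $\tilde H_k(h^a)\ne0$, then $h^a$ contains a global minimum and another critical point.*

*(c) If $c_k(h)>c_0(h)$, then $h$ has at least two global minima.*

*(d) If $c_k(h)$ is finite, it is a critical value.*

PROOF. Since singular chains have compact support, the homology of $h^a$ is the direct limit of that of the sets $\{h\le s\}$, $s<a$.

(a) Otherwise there is $a'<a$ such that $[a',b]$ contains no critical value. By (P2), the inclusions of $\{h\le a'\}$ into $h^a$ and $h^b$ both induce isomorphisms, a contradiction.

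(b) A global minimum exists by (P1), and it lies in $h^a$. If it were the only critical point there, (P2) would make $\{h\le s\}$ contractible for $\inf h\le s<a$. Then $\tilde H_k(h^a)=0$.

(c) Suppose that $u$ is the only global minimum. Given $b>\inf h$, choose a ball $B\subseteq h^b$ centred at $u$. By (P1), $h^a\subseteq B$ for some $a\in\,]\inf h,b]$. So the inclusion $h^a\subseteq h^b$ induces zero in every degree. By induction, $c_j(h)=\inf h$ for all $j$.

(d) The value $c_0(h)$ is critical, so it suffices to consider a finite $c=c_{j+1}(h)>c_j(h)$. If $c$ is not critical, choose $\eta>0$ such that $c-\eta>c_j(h)$ and $[c-\eta,c+\eta]$ contains no critical value. For some $a\in\,]c_j(h),c-\eta]$, the map $\tilde H_j(h^a)\to\tilde H_j(h^{c+\eta})$ is zero. By (a), so is $\tilde H_j(h^a)\to\tilde H_j(h^{c-\eta})$. This contradicts (5). △

**THEOREM 3.2.** – *Let $X$ be a real Banach space, $Z$ a subset of a normed space, and $f:X\times Z\to\mathbf R$ a regular function with $f_\lambda\in\mathcal P$ for all $\lambda\in Z$. Let $K\subseteq Z$ be a finite-dimensional compact convex set in which $f$ is quasi-concave, and assume that*
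$$\sup_K\inf_Xf<r<\inf_X\sup_Kf\ .$$
*Then there exists $\lambda^*\in K$ such that $f_{\lambda^*}$ has at least two global minima. Moreover, for each $\epsilon>0$, there are $\rho>0$ and a neighbourhood $A$ of $\lambda^*$ in $Z$ such that, for every $\lambda\in A$, the functional $f_\lambda$ has three distinct critical points satisfying (4).*

PROOF. Let $n=\dim K$ and apply Theorem 3.1 on $X\times K$. Writing $h=f_{\lambda^*}$ and $c_k=c_k(h)$, we get $c_0<r<c_n$. Lemma 3.4(c) gives two global minima.

We may assume that $\epsilon<r-c_0$. Choose $s_1\in\,]c_0,c_0+\epsilon/2[$ and $s_2\in\,]r,c_n[$, both different from $c_0,\dots,c_n$. For $i=1,2$, there are $k_i<n$ and $a_i,b_i$ with
$$c_{k_i}<a_i<s_i<b_i<c_{k_i+1}\ .$$
By (5), there is a reduced $k_i$-cycle $\gamma_i$ in $h^{a_i}$ which does not bound in $h^{b_i}$. Since $X$ is contractible, $\gamma_2$ bounds in $h^t$ for some $t>s_2$. By regularity, there is a neighbourhood $A$ of $\lambda^*$ in $Z$ such that, for $\lambda\in A$,
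$$h^{a_i}\subseteq f_\lambda^{s_i}\subseteq h^{b_i},\qquad h^t\subseteq f_\lambda^{t+1},\qquad f_\lambda^{t+2}\subseteq h^{t+3},\qquad f_\lambda^{c_0-\epsilon/2}\subseteq h^{c_0}=\emptyset\ .$$

Fix $\lambda\in A$. The cycle $\gamma_1$ does not bound in $f_\lambda^{s_1}$. By Lemma 3.4(b), this set contains a global minimum $x_1$ and another critical point $x_2$. Also, $s_1<c_0+\epsilon/2\le\inf_Xf_\lambda+\epsilon$.

The cycle $\gamma_2$ bounds in $f_\lambda^{t+1}$ but not in $f_\lambda^{s_2}$. By Lemma 3.4(a), there is a critical point $x_3$ with value in $[s_2,t+1]$. As $s_1<r<s_2$, the three points are distinct. They all lie in $h^{t+3}$, which is bounded by (P1). △

**REMARK 3.3.** – Low barriers force more solutions. In the above proof, suppose that $\beta=\max_{k<n}\beta_k(h)$ is finite, and let $d=\inf_X\sup_Kf-\sup_K\inf_Xf$. Since $c_n-c_0\ge d$, (6) shows that the $c_k$ take at least $d/\beta$ distinct values above $c_0$. By Lemma 3.4, $f_{\lambda^*}$ has at least $2+d/\beta$ critical points.

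Under concavity, regularity is automatic.

**LEMMA 3.5.** – *Let $Z$ be an open convex set in a Banach space. If $f:X\times Z\to\mathbf R$ is upper semicontinuous and concave in $Z$, and each $f_\lambda$ is continuous and bounded below, then $f$ is regular.*

PROOF. The function $\lambda\mapsto\inf_Xf_\lambda$ is finite, concave and upper semicontinuous on $Z$, hence continuous [11]. So, given $\lambda_0\in Z$, there are $R>0$ and $m\in\mathbf R$ such that the open ball $B(\lambda_0,2R)$ lies in $Z$ and $f\ge m$ on $X\times B(\lambda_0,2R)$.

Let $0<t<1$ and $\lambda,\mu\in B(\lambda_0,tR/2)$. Then $\lambda=(1-t)\mu+t\nu$ for some $\nu\in B(\lambda_0,2R)$. Therefore $f_\lambda\ge(1-t)f_\mu+tm$. If $a<b$ and $t$ is so small that $(a-tm)/(1-t)<b$, this gives $f_\lambda^a\subseteq f_\mu^b$. △

*Proof of Theorem 1.3.* We may assume that $r>\sup_\Lambda\inf_Xf$. Put $Z=\operatorname{int}(\Lambda)$. In view of Lemma 3.5 and Theorem 3.2, it is enough to find a finite-dimensional compact convex set $K\subseteq Z$ with $\inf_X\sup_Kf>r$. Fix $r'$ with $r<r'<\inf_X\sup_\Lambda f$.

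In case (i), fix $\lambda_0\in Z$ and put $K=(1-t)\overline\Lambda+t\lambda_0$, where $0<t<1$. Then $K\subseteq Z$ and, by concavity,
$$\inf_X\sup_Kf\ge(1-t)r'+t\inf_Xf_{\lambda_0}\ .$$
The right-hand side exceeds $r$ for small $t$.

In case (ii), the sets $\{f_\lambda\le r'\}$, $\lambda\in Z$, are bounded and sequentially weakly closed. By the Eberlein–Šmulian theorem, they are weakly compact. Their intersection is empty, because concavity gives $\sup_Zf(x,\cdot)=\sup_\Lambda f(x,\cdot)$ for all $x$. Hence finitely many of them have empty intersection. Take as $K$ the convex hull of the corresponding parameters. △

*Proof of Theorem 1.4.* For $e\in E$, put
$$F_e(x,\lambda)=I(x)-\lambda(\Phi(x)-e)\ .$$
By Lemma 3.5, $F_e$ is regular on $X\times E^*$. The critical points of $F_e(\cdot,\lambda)$ do not depend on $e$. Neither does the set $M_\lambda$ of its global minima, which is non-empty and compact by (P1). We distinguish two cases.

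*First case: some $\Phi(M_{\lambda_0})$ is not convex.* Choose $u_0,u_1\in M_{\lambda_0}$ and $t\in\,]0,1[$ such that
$$e:=(1-t)\Phi(u_0)+t\Phi(u_1)\notin\Phi(M_{\lambda_0})\ ,$$
and put $m=\inf_XF_e(\cdot,\lambda_0)$. The quantity $(1-t)F_e(u_0,\lambda)+tF_e(u_1,\lambda)$ is independent of $\lambda$, so it equals $m$. Hence $\inf_XF_e(\cdot,\lambda)\le m$ for all $\lambda$.

By compactness, there are $\eta_1,\dots,\eta_N\in E^*$ such that $p(x):=\max_i|\eta_i(\Phi(x)-e)|$ is positive on $M_{\lambda_0}$. For $K=\lambda_0+\operatorname{conv}\{\pm\eta_1,\dots,\pm\eta_N\}$, we have
$$\inf_X\sup_KF_e=\inf_{x\in X}\big(F_e(x,\lambda_0)+p(x)\big)>m\ .$$
Indeed, otherwise (P1) would produce a point of $M_{\lambda_0}$ at which $p$ vanishes. Theorem 3.2, with $Z=E^*$, gives (b).

*Second case: every $\Phi(M_\lambda)$ is convex.* Let $G$ be the closed set in (a), and put
$$w(e)=\sup_{\lambda\in E^*}\inf_{x\in X}F_e(x,\lambda)\ .$$
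The function $w$ is convex, lower semicontinuous and never $-\infty$, and $w(\Phi(x))\le I(x)$ for all $x$. Thus $w$ is proper and $G\subseteq\operatorname{epi}w$.

Suppose that $w$ has a subgradient $\lambda$ at $e$. Then $F_e(\cdot,\lambda)\ge w(e)$, and so $\inf_XF_e(\cdot,\lambda)=w(e)$. Let $\eta\in E^*$ and $x_j\in M_{\lambda+\eta/j}$. We have
$$F_e(x_j,\lambda+\eta/j)\le w(e)\le F_e(x_j,\lambda)\ ,$$
whence $\eta(\Phi(x_j)-e)\ge0$. By the first inequality and regularity, $\{x_j\}$ is a minimizing sequence for $F_e(\cdot,\lambda)$. So (P1) gives $x\in M_\lambda$ with $\eta(\Phi(x)-e)\ge0$.

Since $\eta$ is arbitrary and $\Phi(M_\lambda)$ is compact and convex, the separation theorem yields $e=\Phi(u)$ for some $u\in M_\lambda$. Then $I(u)=F_e(u,\lambda)=w(e)$, and so $(e,w(e))\in G$.

By the Brøndsted–Rockafellar theorem [3], every $e$ with $w(e)<+\infty$ is the limit of points $e_j$ at which $w$ has a subgradient, with $w(e_j)\to w(e)$. Therefore $G=\operatorname{epi}w$, and (a) holds.

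The last assertion follows because $\overline{\Phi(X)}$ is the closure of the projection of $G$ on $E$. △

*Proof of Theorem 1.5.* If $J$ is not convex, apply Theorem 1.4 with $E=X$, $I=J$ and $\Phi$ the identity. If $J$ is convex, every solution of $J'(x)=y$ is a subgradient at $y$ of the conjugate $J^*$. This is a continuous convex function on the reflexive space $X^*$, so it is differentiable on a dense set [11]. For $y$ in that set, there is at most one solution. △

**REMARK 3.4.** – Under the hypotheses of Theorem 1.2 of [15], the function $J-\frac\mu2\|\cdot\|^2$ is non-convex and grows at least quadratically on a finite-dimensional space. So the single right-hand side found there can be replaced by a non-empty open set.

The number three is optimal, and the solutions cannot in general be obtained from a second local minimum. To see this, take $J(x)=(|x|^2-1)^2$ on $\mathbf R^2$. For $y\ne0$, the solutions of $J'(x)=y$ are the points $ty/|y|$ with $4t(t^2-1)=|y|$, so there are at most three. One has $t>1$ and is the global minimum of $J-y$. At the others, $-1<t<0$ and the Hessian has the negative eigenvalue $4(t^2-1)$.

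*Proof of Theorem 1.6.* We may suppose that each $K_i$ is a simplex, so that $K$ is a polytope of dimension $n=n_1+\dots+n_N$. The functions $f_i(x,z)=u_i(x,z_{-i})$ are regular on $K_i\times K$. A relatively open subset of $K_i$ has zero reduced homology in all degrees $k\ge n_i$. Hence
$$\gamma_i(z):=c_{n_i}(f_i(\cdot,z))=c_n(f_i(\cdot,z))\ .$$
Since $K_i$ is convex, $\min_Ku_i\le\gamma_i\le\max_Ku_i$. By Lemma 3.1, $\gamma_i$ is upper semicontinuous. So there are continuous functions $g_{i,l}>\gamma_i$ which decrease pointwise to $\gamma_i$ as $l\to\infty$.

Fix $l$. By Lemma 3.2, there are $\delta>0$, a triangulation $T$ of $K$ of mesh less than $\delta$, and chain maps $\varphi_i:C(T)\to S(K_i)$ satisfying (7) for $f_i$ and $g_{i,l}$. Order the vertices of $T$, and let $\theta$ be the composition
$$C(T)\longrightarrow C(T)^{\otimes N}\longrightarrow S(K_1)\otimes\dots\otimes S(K_N)\longrightarrow S(K)$$
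of the iterated Alexander–Whitney diagonal, of $\varphi_1\otimes\dots\otimes\varphi_N$, and of the cross product. The first map sends $\sigma$ to a sum of tensor products of faces of $\sigma$. So, if $z\in|\theta(\sigma)|$, then for each $i$ we have $z_i\in|\varphi_i(\tau_i)|$ for some face $\tau_i$ of $\sigma$.

Take $\sigma$ and $z=z^{l}$ as in Lemma 3.3. Then $\operatorname{dist}(z^l,\tau_i)<\delta$ for all $i$, and (7) gives
$$u_i(z^l)=f_i(z^l_i,z^l)<g_{i,l}(z^l)\ .$$
Let $z^*$ be a cluster point of $\{z^l\}$. For $l\ge j$ we have $u_i(z^l)<g_{i,j}(z^l)$, and so $u_i(z^*)\le g_{i,j}(z^*)$. Letting $j\to\infty$, we obtain $u_i(z^*)\le\gamma_i(z^*)$ for all $i$. △
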